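# Uniform Mesh Bounds and the Sharp Penalty Scaling in Discretize-Then-Optimize Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar PDE-constrained shape optimization problems whose unknowns are the vertices of a triangular mesh. Herzog and Loayza-Romero showed that a mesh quality penalty makes such a problem solvable for each fixed connectivity. They asked whether the solutions approach a solution of the continuous problem under refinement. We strengthen the a priori bounds behind their theorem so that they remain effective under uniform refinement, and we answer the question for their model problem.

Let $N$ be the number of triangles and $\alpha_1$ the weight of the mean triangle quality. Suppose that the three auxiliary penalty terms have asymptotically negligible weights and that at most five triangles meet at each boundary vertex. Then the optimal meshes accumulate only at optimal shapes, for every right-hand side, if and only if the mesh has no holes and $N/\log N\ll\alpha_1\ll N$. No bound on angles, cell sizes or deformations is imposed, and no regularity of the optimal shape is needed.

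**AMS subject classifications.** 49Q10, 49M25, 65N30, 65N50, 30C35

## 1 Introduction

When a finite element mesh represents the unknown domain of a shape optimization problem, the optimizer controls the discretization as well as the shape. It can therefore lower the objective by making the discretization error large. Degenerate cells are the most visible symptom.

Remedies include restricted deformations [9], nearly conformal deformations [14], pre-shape regularization [16] and angle constraints [5]. Herzog and Loayza-Romero [12] work on the manifold of planar triangular meshes from [11] and add a penalty whose leading term is the mean of a triangle quality measure. Their main result is that this penalty is proper, so that the penalized problem has a global minimizer. The bounds in their proof lose a factor for each triangle along a path through the mesh, and hence deteriorate at least exponentially under refinement. Whether the minimizers converge is left open in [12, Section 6].

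Convergence results exist for other formulations. Chenais and Zuazua [7] treat shapes composed of cells of a background mesh, using Šverák's theorem [19]. Bartels and Wachsmuth [4] treat convex shapes under uniform constraints on the cells or on the bi-Lipschitz constant of the deformation. Deckelnick, Herbert and Hinze [8] prove convergence of stationary shapes under a related assumption. In these works the fineness of the meshes is built into the hypotheses. In [12] it would have to come from a quality measure that is invariant under scaling.

### Our Contributions

Suppose that each triangle of an initial mesh is split into $n^2$ triangles, giving $N$ triangles in total. We show in Theorem 4.5 that the best attainable mean quality is $1+(\gamma\log n+O(1))/N$, where $\gamma$ is an explicit function of the vertex valences. If the total quality of a mesh exceeds the optimum by $X$, then all its edge lengths and heights are determined by its area up to a factor $\exp(C\sqrt{(1+X)\log n})$. The constant $C$ does not depend on $n$. This is a refinement-uniform version of the estimates behind the properness theorem of [12].

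Theorem 5.4 then characterizes convergence. With negligible auxiliary weights, the penalized problems approximate the continuous problem for all data precisely when the mesh has no holes and
$$
\frac{\alpha_1}{N}\to0,\qquad \frac{\alpha_1\log N}{N}\to\infty .
$$
In particular, every bounded or vanishing sequence of weights $\alpha_1$ fails, whereas $\alpha_1=N/\sqrt{\log N}$ succeeds on meshes without holes.

We use several known ideas. The quality measure is the conformal distortion used in mesh parametrization [13], and its integral is, up to a factor, the Dirichlet energy of the inverse map, as in [3]. Describing a mesh by its angles and their vertex sums goes back to angle-based flattening [18].

Section 2 describes the refined meshes. Section 3 states the optimization problems and gives a first example of non-convergence. The uniform bounds are proved in Section 4 and the convergence theorem in Section 5. We conclude in Section 6. Two mesh constructions are carried out in the appendix.

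## 2 Manifolds of Uniformly Refined Meshes

We identify $\mathbb R^2$ with $\mathbb C$ and fix a planar triangular reference mesh with connectivity $\mathcal T_1$.

**Assumption 2.1.** The reference mesh covers a connected set bounded by $k+1$ disjoint simple closed polygons, so that it has $k\ge0$ holes. Each boundary vertex belongs to at most five triangles.

Let $S$ be the oriented surface obtained by gluing equilateral triangles of side one according to $\mathcal T_1$. We write $\operatorname{dist}$ for its intrinsic distance and $\Gamma_0\subset\partial S$ for the curve corresponding to the outer boundary. An interior vertex $v$ of valence $d_v\ne6$ is a *cone point*. Away from the cone points, $S$ is flat. We set
$$
\beta_v=\frac6{d_v}\in(0,2],\qquad b=\min\{1,\min_v\beta_v\},\qquad \gamma=\frac{2\pi}{9\sqrt3}\sum_v\frac{(6-d_v)^2}{d_v},\tag{2.1}
$$
where $v$ runs over the cone points.

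The level $n\ge2$ ranges over an infinite set of integers, for instance the powers of two. Subdividing $S$ into equilateral triangles of side $h=1/n$ gives a triangulation $\mathcal T_n$ with $N=n^2\,\#\mathcal T_1$ triangles. An assignment $Q$ of positions to its vertices is the same as a continuous map $f_Q\colon S\to\mathbb C$ that is affine on each triangle. The refined reference mesh is denoted by $Q_{\rm ref}$.

**Definition 2.2** ([11, 12]). The *manifold of planar triangular meshes* $\mathcal M_n$ is the path component of $Q_{\rm ref}$ in the set of all $Q$ for which $f_Q$ is injective and orientation preserving. We put $\Omega_Q=f_Q(\operatorname{int}S)$.

Two straight-line planar drawings of a connected graph with the same cyclic edge orders and the same outer face can be joined by a path of such drawings. This is due to Cairns and Thomassen; see [2, Theorem 1]. Hence $\mathcal M_n$ consists of all orientation-preserving embeddings $f_Q$ that send $\Gamma_0$ to the outer boundary.

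Let $f_Q(T)$ have edge lengths $l_i$ and angles $\theta_i$. The quality measure used in [12] is
$$
K_T=\frac{l_0^2+l_1^2+l_2^2}{4\sqrt3\,|f_Q(T)|}=\frac{\cot\theta_0+\cot\theta_1+\cot\theta_2}{\sqrt3}=\frac{|Df_Q|^2}{2\det Df_Q}\bigg|_T ,\tag{2.2}
$$
with the Frobenius norm of $Df_Q$. We have $K_T\ge1$, with equality only for equilateral triangles. Define
$$
E(Q)=\sum_T(K_T-1),\qquad \Theta(Q)=1+\frac{E(Q)}N,\qquad m_n=\inf_{\mathcal M_n}E,\qquad X(Q)=E(Q)-m_n .
$$
Thus $\Theta$ is the mean quality. We call $X\ge 0$ the *excess*.

Let $z_T$ be the centroid of $T$, let $v$ be a nearest cone point, and put
$$
\rho_T=\min\{1,\operatorname{dist}(z_T,v)\},\qquad \eta_T=h\,\rho_T^{\beta_v-1}.
$$
If there are no cone points, we put $\rho_T=1$ and $\eta_T=h$. Throughout, $c,C>0$ denote constants independent of $n$ and $Q$, and $\asymp$ means equality up to such factors. Summing over rings around the cone points gives
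$$
\sum_T\frac{h^2}{\rho_T^2}\le C\log n,\qquad \sum_T\Big(\frac{h^3}{\rho_T^3}+\frac{h^4}{\rho_T^4}+\eta_T^2\Big)\le C,\qquad \eta_T\le Cn^{-b}.\tag{2.3}
$$

## 3 Penalized Shape Optimization Problems

### 3.1 The Model Problem

Let $D$ be an open rectangle containing the reference domain, and let $r\in L^\infty(D)$. For open $\Omega\subset D$, let $y_\Omega,w_\Omega\in H^1_0(\Omega)$ solve $-\Delta y_\Omega=r$ and $-\Delta w_\Omega=1$ in $\Omega$. Functions are extended by zero. Let $\mathcal O_k$ be the class of open subsets of $D$ whose complement has at most $k+1$ components. The continuous problem is
$$
\text{Minimize}\quad J(\Omega)=\int y_\Omega\,dx=\int r\,w_\Omega\,dx\quad\text{w.r.t.}\quad\Omega\in\mathcal O_k.\tag{P}
$$
We write $\Omega_n\to\Omega$ if $\overline D\setminus\Omega_n\to\overline D\setminus\Omega$ in the Hausdorff distance. We use the following facts; see [19] and [10, Chapters 2 and 3].

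- **(S1)** $\mathcal O_k$ is a compact metric space. If $\Omega_n\to\Omega$, then each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$.
- **(S2)** If $\Omega_n\to\Omega$ in $\mathcal O_k$, then every weak limit in $H_0^1(D)$ of functions $v_n\in H^1_0(\Omega_n)$ belongs to $H^1_0(\Omega)$. Moreover, $J$ is continuous on $\mathcal O_k$.

In particular, (P) has a solution. We denote its optimal value by $J^*$.

For $Q\in\mathcal M_n$ with $\Omega_Q\subset D$, let $y_Q$ and $w_Q$ be the piecewise linear Galerkin approximations of $y_{\Omega_Q}$ and $w_{\Omega_Q}$ on the mesh $Q$. They are bounded in $H^1_0(D)$ independently of the mesh. The discrete objective is
$$
j(Q)=\int y_Q\,dx=\int r\,w_Q\,dx,\qquad |j(Q)|\le C\|r\|_{L^\infty}.
$$
The penalty of [12] is $\alpha_1\Theta+R_n$, where
$$
R_n(Q)=\frac{\alpha_2}{|\Omega_Q|}+\frac{\alpha_3}{\#E_\partial\,\#V_\partial}\sum_{e\in E_\partial}\ \sum_{v\in V_\partial\setminus e}\frac1{\mathsf d_Q(v,e)}+\frac{\alpha_4}2\|Q-Q_{\rm ref}\|_F^2 .
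$$
Here $E_\partial$ and $V_\partial$ are the sets of boundary edges and vertices, and $\mathsf d_Q(v,e)$ is a regularized distance from $f_Q(v)$ to $f_Q(e)$. The weights $\alpha_i>0$ may depend on $n$. By [12, Section 3.3], the problem
$$
\text{Minimize}\quad j(Q)+\alpha_1\Theta(Q)+R_n(Q)\quad\text{w.r.t.}\quad Q\in\mathcal M_n,\ \Omega_Q\subset D\tag{P$_n$}
$$
has a global solution. Up to an additive constant, its objective equals
$$
G_n=j+\lambda_nX+R_n,\qquad \lambda_n=\alpha_1/N .
$$

**Definition 3.1.** The weights are *consistent for $r$* if, for every choice of global solutions $Q_n$ of (P$_n$), every accumulation point of $(\Omega_{Q_n})$ solves (P).

### 3.2 A First Look at Non-Convergence

All our counterexamples use data with a prescribed optimal shape.

**Lemma 3.2.** Let $B\Subset D$ be an open disc or ellipse, or an open annulus if $k\ge1$. Let $g_1,g_2\in C^\infty(\overline D)$ be non-negative, with $\{g_1>0\}=B$ and $\{g_2>0\}=\overline D\setminus\overline B$. If $r=\Delta g_1+g_2$, then every solution of (P) is $B$ with at most $k$ points removed.

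*Proof.* It is classical that $\nu=1+\Delta w_\Omega$ is a non-negative measure on $D$ which vanishes on $\Omega$. We have
$$
J(\Omega)=-\int g_1\,dx+\int g_1\,d\nu+\int g_2\,w_\Omega\,dx .
$$
The last two terms are non-negative and vanish for $\Omega=B$. Hence they vanish for every solution $\Omega$.

Since $w_\Omega>0$ in $\Omega$, this gives $\Omega\subset B$. It also gives $\nu(B)=0$, so that $w_\Omega=w_B$. Now $w_\Omega$ vanishes quasi-everywhere outside $\Omega$, while $w_B$ is continuous and positive in $B$. Thus $B\setminus\Omega$ has zero capacity and contains no non-trivial continuum. Each component of $\overline D\setminus\Omega$ that meets $B$ is therefore a point, and there are at most $k$ of these. ∎

**Example 3.3.** Keep all four weights fixed. Suppose that the $\alpha_3$-term at $Q_{\rm ref}$ is $o(n)$; for the unregularized distance it is $O(\log n)$. Comparison with $Q_{\rm ref}$ shows that solutions satisfy $\|Q_n-Q_{\rm ref}\|_F^2=o(n)$.

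Inside one triangle of the initial mesh we can find a fixed disc $B_{2s}(x)$ surrounded by $cn$ disjoint closed edge paths of $Q_{\rm ref}$. For large $n$, every vertex on one of these paths moves by less than $s$. The deformed path still winds around $B_s(x)$, so $B_s(x)\subset\Omega_{Q_n}$ whatever $r$ is. Lemma 3.2, with a disc $B$ that does not contain $B_s(x)$, shows that the weights are not consistent.

The reason is that the last two terms of $R_n$ grow under refinement. For the unregularized distance, the three terms have orders $\alpha_2$, $\alpha_3\log n$ and $\alpha_4n^2$ on the refinements of any fixed mesh other than the reference mesh. From now on we let their weights decay.

Call $Q$ *$L$-separated* if $|\Omega_Q|\ge1/L$ and $|f_Q(x)-f_Q(x')|\ge\operatorname{dist}(x,x')/L$ for all $x,x'\in\partial S$.

**Assumption 3.4.** For each $L$, the supremum of $R_n$ over the $L$-separated meshes with $\Omega_Q\subset D$ tends to zero as $n\to\infty$.

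This holds whenever $\alpha_2,\alpha_3,\alpha_4$ decay fast enough. If $\mathsf d_Q$ is bounded below by a constant times the $\kappa$-th power of the Euclidean distance, with $\kappa\ge1$, it suffices that
$$
\alpha_2+\alpha_3\,n^{\kappa-1}\log n+\alpha_4\,n^2\to0 .
$$
Separation will only be required of comparison meshes. It is not imposed on the solutions.

## 4 Mesh Bounds That Are Uniform under Refinement

### 4.1 Conformal Meshes

By Assumption 2.1, each point of $\partial S$ has a neighborhood isometric to a plane sector of opening at most $5\pi/3$. We can therefore attach a thin flat collar and obtain an open surface $S'\supset S$. Local isometric coordinates $z$, together with $z^{\beta_v}$ at the cone points, make $S'$ a Riemann surface homeomorphic to a plane domain. By Koebe's uniformization theorem [1, Chapter III], it is conformally equivalent to a domain in the Riemann sphere.

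**Definition 4.1.** A *conformal embedding* is an injective holomorphic map $F$ from a neighborhood of $S$ in $S'$ to $\mathbb C$ such that $F(\Gamma_0)$ is the outer boundary of $F(S)$. Its nodal interpolant on $\mathcal T_n$ is denoted by $Q_n^F$.

Conformal embeddings exist: compose a uniformizing map with a Möbius map that sends a point of the collar along $\Gamma_0$ to infinity. We fix one, $\Phi$, with $\Phi(S)\subset D$.

Derivatives are taken in isometric coordinates. For a given mesh, $t_T\in\mathbb R^3$ denotes the vector of the three angles of $f_Q(T)$, each reduced by $\pi/3$. For a function $\psi$ on the vertices, $[\psi]_T\in\mathbb R^3$ denotes the vector of its values at the vertices of $T$, each reduced by their mean.

**Proposition 4.2.** Let $F$ be a conformal embedding and $u=\log|F'|$. For large $n$, the following statements hold with constants depending on $F$.

(a) $Q_n^F$ belongs to $\mathcal M_n$ and is $L$-separated for some fixed $L$. If $F(S)\subset D$, then $\Omega_{Q^F_n}\subset D$ and $\Omega_{Q_n^F}\to F(\operatorname{int}S)$.

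(b) All angles of $Q_n^F$ are at least $c$, and the edges of the image of $T$ have lengths $\asymp\eta_T$.

(c) If $T$ contains no cone point, then $t_T=-\frac{\sqrt3}2[u]_T+O(h^2/\rho_T^2)$.

(d) $E(Q_n^F)=\gamma\log n+O(1)$.

The proof is given in Appendix A.

### 4.2 A Stability Estimate

We now show that conformal meshes minimize $E$ up to a constant. On $\mathcal A=\{t\in\mathbb R^3:\sum t_i=0,\ t_i>-\pi/3\}$, put $\theta_i=\pi/3+t_i$ and
$$
W(t)=\frac1{\sqrt3}\sum_i\cot\theta_i-1,\qquad \Lambda_i(t)=\log\sin\theta_i-\frac13\sum_m\log\sin\theta_m .
$$
Then $K_T-1=W(t_T)$. By the law of sines, $\Lambda(t_T)$ is the vector of logarithmic edge lengths minus their mean. Taylor expansion at zero gives
$$
W(t)=\tfrac49|t|^2+O(|t|^3).\tag{4.1}
$$

**Lemma 4.3.** For each compact $\mathcal C\subset\mathcal A$ there are $c,C>0$ such that, for all $t\in\mathcal A$ and $t^\circ\in\mathcal C$,
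$$
W(t)-W(t^\circ)\ge\tfrac89\,t^\circ\!\cdot(t-t^\circ)+c\,|t-t^\circ|^2+c\,|\Lambda(t)-\Lambda(t^\circ)|^2-C|t^\circ|^4 .
$$

*Proof.* Choose $\varepsilon_1>0$ such that $W$ is uniformly convex and $\Lambda$ is Lipschitz on $\{|t|\le\varepsilon_1\}$. If $t$ and $t^\circ$ both lie in this set, the claim follows from convexity, the expansion $\nabla W(t^\circ)=\frac89t^\circ+O(|t^\circ|^2)$ and Young's inequality.

The first formula in (2.2) implies $1+W(t)\ge1/(\sqrt3\sin\theta_i)$ for each $i$. Hence $W$ tends to infinity at the boundary of $\mathcal A$, and $|\Lambda|\le C\log(2+W)$. Since $W$ vanishes only at zero,
$$
W(t)\ge c_1\big(1+|\Lambda(t)|^2\big)\qquad\text{for }|t|\ge\varepsilon_1 .
$$
The set $\mathcal A$ is bounded. Thus there is $\varepsilon_0\in(0,\varepsilon_1]$ such that $W(t^\circ)+|t^\circ||t-t^\circ|\le c_1/2$ whenever $|t^\circ|\le\varepsilon_0$. This proves the claim for $|t^\circ|\le\varepsilon_0$ and $|t|\ge\varepsilon_1$.

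Finally, let $|t^\circ|\ge\varepsilon_0$. We have $W(t)\ge c_1|\Lambda(t)|^2-C$ for all $t$. The remaining terms are bounded, and are absorbed by $C|t^\circ|^4$ for large $C$. ∎

**Proposition 4.4.** Let $F$ be a conformal embedding, $n$ large and $Q^\circ=Q_n^F$. For $Q\in\mathcal M_n$ and an edge $e$ of $\mathcal T_n$, put $\ell_e=\log\big(|f_Q(e)|/|f_{Q^\circ}(e)|\big)$. Then, with constants depending on $F$,
$$
E(Q)\ge E(Q^\circ)-C+c\sum_T\sum_{e,e'\subset T}(\ell_e-\ell_{e'})^2 .\tag{4.2}
$$

*Proof.* Let $t_T$ and $t_T^\circ$ belong to $Q$ and $Q^\circ$, and put $s_T=t_T-t_T^\circ$. By Proposition 4.2(b) and (c), the $t_T^\circ$ lie in a fixed compact subset of $\mathcal A$ and satisfy $|t_T^\circ|\le Ch/\rho_T$. Summing Lemma 4.3 and using (2.3), we obtain
$$
E(Q)-E(Q^\circ)\ge\frac89\sum_Tt_T^\circ\cdot s_T+c\sum_T|s_T|^2+c\sum_T\sum_{e,e'\subset T}(\ell_e-\ell_{e'})^2-C.\tag{4.3}
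$$

It remains to control the linear term. Let $\chi$ be a smooth cut-off function which equals one near the cone points and zero near $\partial S$. Put $\psi=-\frac{\sqrt3}2\chi u$ at all vertices other than cone points. At a cone point, let $\psi$ take its value at one of the neighboring vertices. We claim that
$$
|t_T^\circ-[\psi]_T|\le C\big(h+h^2/\rho_T^2\big).
$$
If $T$ contains no cone point, this follows from Proposition 4.2(c), because $(1-\chi)u$ is Lipschitz. If $T$ contains a cone point $v$, both vectors are bounded, because $u=(\beta_v-1)\log\operatorname{dist}(\cdot,v)+O(1)$ near $v$. By (2.3) and $Nh^2\le C$, it follows that $\sum_T|t_T^\circ-[\psi]_T|^2\le C$.

The entries of each $s_T$ sum to zero. In both meshes, the angles at an interior vertex sum to $2\pi$. Moreover, $\psi$ vanishes on $\partial S$. Therefore
$$
\sum_T[\psi]_T\cdot s_T=\sum_v\psi(v)\sum_{T\ni v}s_{T,v}=0 .
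$$
By the Cauchy–Schwarz inequality, $|\sum_Tt_T^\circ\cdot s_T|\le C(\sum_T|s_T|^2)^{1/2}$. Young's inequality in (4.3) gives (4.2). ∎

### 4.3 Edge Lengths, Heights and Perimeter

**Theorem 4.5.** Under Assumption 2.1, there is a constant $C$, depending only on the initial mesh, such that the following statements hold for all large $n$ and all $Q\in\mathcal M_n$.

(a) $|m_n-\gamma\log n|\le C$. Moreover, $X(Q_n^F)$ is bounded in $n$ for each conformal embedding $F$.

(b) If $l$ is an edge length or a height of $f_Q(T)$, then
$$
\bigg|\log\frac{l}{|\Omega_Q|^{1/2}\,\eta_T}\bigg|\le C\sqrt{(1+X(Q))\log n}.
$$

(c) The perimeter satisfies $\operatorname{Per}(\Omega_Q)^2\le e^{C(1+X(Q))}\,|\Omega_Q|$.

*Proof.* By (4.2), $E(Q_n^F)-C\le m_n\le E(Q^F_n)$. Together with Proposition 4.2(d), this proves (a).

Now take $F=\Phi$ and put $Y=\sqrt{1+X(Q)}$. Since $E(Q)-E(Q^\circ)\le X(Q)$, the double sum in (4.2) is at most $CY^2$. Define a continuous piecewise linear function $\ell$ on $\mathcal T_n$ by assigning to each vertex the value $\ell_e$ of one incident edge. Any two edges at a vertex are linked by a chain of boundedly many triangles. Hence
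$$
\|\nabla\ell\|_{L^2(S)}\le CY,\qquad |\ell(x)-\ell_e|\le CY\quad\text{for }x\in T,\ e\subset T.\tag{4.4}
$$

Let $\bar\ell$ be the mean of $\ell$ over $S$, and put $\ell_0=\ell-\bar\ell$. By Poincaré's inequality, $\|\ell_0\|_{H^1}\le CY$. On each triangle of $\mathcal T_1$ we apply the discrete Sobolev inequality [6, Section 4.9] and Trudinger's inequality [20], in the forms
$$
\|\ell_0\|_{L^\infty}\le C\sqrt{\log n}\,\|\ell_0\|_{H^1},\qquad \int e^{2\ell_0}\le C\exp\big(C\|\ell_0\|_{H^1}^2\big).\tag{4.5}
$$
The first of these, (4.4) and Proposition 4.2(b) give
$$
\big|\log(|f_Q(e)|/\eta_T)-\bar\ell\,\big|\le CY\sqrt{\log n}\qquad\text{for }e\subset T.\tag{4.6}
$$

Next we compare $\bar\ell$ with the area. By (2.2), $|f_Q(T)|\asymp(\operatorname{diam}f_Q(T))^2/K_T$. Thus, on $T$,
$$
\log\det Df_Q=2\ell+2\log(\eta_T/h)-\log K_T+O(Y).
$$
The mean of $|\log(\eta_T/h)|$ over $S$ is bounded. By (a), the mean of $\log K_T$ is at most $\log\Theta(Q)\le CY$. Jensen's inequality gives the lower bound in
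$$
2\bar\ell-CY\le\log|\Omega_Q|\le2\bar\ell+CY\sqrt{\log n}.\tag{4.7}
$$
The upper bound follows from (4.6) and $\sum_T\eta_T^2\le C$.

Estimates (4.6) and (4.7) prove (b) for edges. Each height lies between $c\operatorname{diam}f_Q(T)/K_T$ and $\operatorname{diam}f_Q(T)$. Since $K_T\le1+E(Q)\le C\log n+X(Q)$, statement (b) follows for heights as well.

Along $\partial S$ we have $\eta_T\asymp h$. Using (4.4), the trace inequality in $W^{1,1}$ and the second inequality in (4.5), we find
$$
\operatorname{Per}(\Omega_Q)\le e^{\bar\ell+CY}\int_{\partial S}e^{\ell_0}\le Ce^{\bar\ell+CY}\int_Se^{\ell_0}(1+|\nabla\ell_0|)\le e^{\bar\ell+CY^2}.
$$
The lower bound in (4.7) now gives (c). ∎

## 5 The Sharp Range of the Penalty Parameter

By Theorem 4.5(b), meshes in $D$ with excess $o(\log n)$ are fine. This fails for an excess of order $\log n$, so the estimate is sharp at that order.

**Proposition 5.1.** There are constants $L,c,C$ and, for large $n$, $L$-separated meshes $\widetilde Q_n\in\mathcal M_n$ in $D$ with $E(\widetilde Q_n)\le C\log n$ that have the following property. At some interior vertex of valence six, all incident triangles have edge lengths and angles at least $c$.

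The proof is given in Appendix A. We need two more lemmas. The first is the usual Galerkin argument, as in [7, 4], with Theorem 4.5 in place of an assumption on the meshes.

**Lemma 5.2.** If $\Omega_{Q_n}\subset D$, $\Omega_{Q_n}\to\Omega$ and $X(Q_n)=o(\log n)$, then $y_{Q_n}\to y_\Omega$ in $H_0^1(D)$.

*Proof.* By Theorem 4.5 and (2.3), all cells have diameter at most $n^{-b+o(1)}$ and satisfy $K_T\le C\log n$. Let $v\in C_c^\infty(\Omega)$. By (S1), its nodal interpolant $v_n$ on $Q_n$ vanishes on $\partial\Omega_{Q_n}$ for large $n$. The ratio of the diameter of a cell to its inradius is at most $CK_T$. Hence
$$
\|\nabla(v-v_n)\|_{L^\infty}\le C\|D^2v\|_{L^\infty}\max_T\big(K_T\operatorname{diam}f_{Q_n}(T)\big)\to0 .
$$
Each weak accumulation point $y$ of $(y_{Q_n})$ thus satisfies $\int\nabla y\cdot\nabla v=\int rv$. It lies in $H^1_0(\Omega)$ by (S2), so $y=y_\Omega$. The convergence is strong because $\|\nabla y_{Q_n}\|_{L^2}^2=\int ry_{Q_n}\to\|\nabla y_\Omega\|_{L^2}^2$. ∎

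**Lemma 5.3.** If $k=0$, the sets $F(\operatorname{int}S)$, where $F$ is a conformal embedding with $F(S)\subset D$, are dense in $\mathcal O_0$.

*Proof.* The components of a set in $\mathcal O_0$ are simply connected. A non-empty set of this class can therefore be exhausted by finite unions of polygonal Jordan domains with disjoint closures in $D$. Joining these domains along a tree by corridors of vanishing width shows that simply connected domains are dense. The empty set is a limit of discs.

Let $\Omega\subset D$ be a simply connected domain. Choose Jordan domains $U_i$ that contain the closure of $U=\Phi(\operatorname{int}S)$ and decrease to it. Let $\Psi_i\colon\Omega\to U_i$ be the conformal bijections that send a fixed point of $\Omega$ to a fixed point of $U$ with positive derivative. By Carathéodory's kernel theorem [17, Chapter 1], they converge locally uniformly to a conformal bijection $\Omega\to U$.

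The conformal embeddings $F_i=\Psi_i^{-1}\circ\Phi$ satisfy $F_i(S)\subset\Omega$, and each compact subset of $\Omega$ lies in $F_i(\operatorname{int}S)$ for large $i$. Hence $F_i(\operatorname{int}S)\to\Omega$. ∎

**Theorem 5.4.** Under Assumptions 2.1 and 3.4, the following statements are equivalent.

(a) The weights are consistent for every $r\in C^\infty(\overline D)$.

(b) The weights are consistent for every $r\in L^\infty(D)$. Moreover, any global solutions $Q_n$ satisfy
$$
j(Q_n)\to J^*,\qquad \max_T\operatorname{diam}f_{Q_n}(T)\le n^{-b+o(1)},\qquad \Theta(Q_n)=1+\frac{(\gamma+o(1))\log n}N ,
$$
and $y_{Q_n}\to y_\Omega$ in $H^1_0(D)$ along each subsequence with $\Omega_{Q_n}\to\Omega$.

(c) $k=0$, $\lambda_n\to0$ and $\lambda_n\log n\to\infty$.

*Proof.* **(c) ⇒ (b).** Let $F$ be a conformal embedding with $F(S)\subset D$. Theorem 4.5(a) gives $\lambda_nX(Q_n^F)\to0$. Proposition 4.2(a) and Assumption 3.4 give $R_n(Q_n^F)\to0$. Lemma 5.2 gives $j(Q_n^F)\to J(F(\operatorname{int}S))$. By Lemma 5.3 and the continuity of $J$,
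$$
\limsup_{n\to\infty}G_n(Q_n)\le J^* .
$$
Since $j$ is bounded, $\lambda_nX(Q_n)\le C$, and so $X(Q_n)=o(\log n)$. The statements about the cells follow from Theorem 4.5.

Along a subsequence with $\Omega_{Q_n}\to\Omega$, Lemma 5.2 gives the convergence of the states. It also gives $J(\Omega)=\lim j(Q_n)\le J^*$, because $j\le G_n$. Thus $\Omega$ solves (P). By (S1), $j(Q_n)\to J^*$ along the whole sequence.

**(b) ⇒ (a)** is trivial.

**(a) ⇒ (c).** We proceed in three steps and pass to subsequences without relabeling.

*Step 1: $\lambda_n\log n\to\infty$.* Otherwise, along a subsequence, the meshes of Proposition 5.1 satisfy
$$
\lambda_nX(\widetilde Q_n)+R_n(\widetilde Q_n)\le C_1.\tag{5.1}
$$
We may assume that the six large triangles converge to non-degenerate triangles and that $w_{\widetilde Q_n}\rightharpoonup w$ in $H^1_0(D)$. The function $w$ is affine on each limit triangle.

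The hat functions of the central vertex converge strongly in $H^1_0(D)$ to a hat function $v$. Hence
$$
0<\int v\,dx=\int\nabla w\cdot\nabla v\,dx=\sum_e\sigma_e\int_ev\,ds .
$$
The sum runs over the six edges at the central vertex, and the constant $\sigma_e$ is the sum of the two outer normal derivatives of $w$ on $e$. Thus $\sigma_e>0$ for some $e$. Let $x_0$ be the midpoint of that edge.

For small $\varepsilon$, take $B=B_\varepsilon(x_0)$ in Lemma 3.2. Take $g_1=g((\cdot-x_0)/\varepsilon)$, where $g$ is a fixed radial bump function that is positive exactly on the unit disc. Then
$$
\int w\,\Delta g_1\,dx=-\sigma_e\int_eg_1\,ds=-2a\varepsilon
$$
with $a>0$ independent of $\varepsilon$. Choose $g_2$ so small that $\int g_2w\,dx\le a\varepsilon$, and put $r=\tau(\Delta g_1+g_2)$ with $\tau>0$. We obtain
$$
\lim j(\widetilde Q_n)\le-\tau a\varepsilon.\tag{5.2}
$$

Let $Q_n$ solve (P$_n$) for this $r$. By (a) and Lemma 3.2, a further subsequence satisfies $\Omega_{Q_n}\to\Omega\subset B$. By (S2), we may assume that $w_{Q_n}\rightharpoonup\hat w\in H_0^1(B)$. The identity $\|\nabla w_{Q_n}\|_{L^2}^2=\int w_{Q_n}$ and Poincaré's inequality on $B$ give
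$$
\|\nabla\hat w\|_{L^2}^2\le\int\hat w\,dx\le C\varepsilon^2\|\nabla\hat w\|_{L^2}.
$$
Since $g_2=0$ on $B$ and $\|\nabla g_1\|_{L^2}$ does not depend on $\varepsilon$,
$$
\lim j(Q_n)=-\tau\int\nabla g_1\cdot\nabla\hat w\,dx\ge-\tau C_2\varepsilon^2,\tag{5.3}
$$
with $C_2$ independent of $\varepsilon$ and $\tau$.

Optimality and (5.1) imply $j(Q_n)\le j(\widetilde Q_n)+C_1$. By (5.2) and (5.3), $\tau\varepsilon(a-C_2\varepsilon)\le C_1$. This is false if we first fix $\varepsilon<a/C_2$ and then take $\tau$ large.

*Step 2: $k=0$.* Comparison with $Q_n^\Phi$ shows that, for every $r$,
$$
X(Q_n)\le X(Q_n^\Phi)+\frac{C\|r\|_{L^\infty}+o(1)}{\lambda_n}.\tag{5.4}
$$
By Step 1 and Theorem 4.5(a), $\Theta(Q_n)\to1$. By (2.2) and a change of variables, the inverse maps satisfy
$$
\int_{\Omega_{Q_n}}|Df_{Q_n}^{-1}|^2\,dx=2|S|\,\Theta(Q_n)\to2|S| .
$$

Suppose that $k\ge1$. Let $s>0$ be a lower bound for the lengths of the non-contractible closed curves in $S$. Take $r$ from Lemma 3.2 for an annulus $B=\{a_1<|x-x_0|<a_2\}$. By (a), a subsequence of $(\Omega_{Q_n})$ converges to $B$ minus finitely many points.

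For all but finitely many $t\in(a_1,a_2)$, the circle $\partial B_t(x_0)$ then lies in $\Omega_{Q_n}$ for large $n$. It also surrounds a point outside $\Omega_{Q_n}$, since $x_0$ is a limit of such points. Its preimage is therefore non-contractible in $S$. By the Cauchy–Schwarz inequality,
$$
s^2\le2\pi t\int_{\partial B_t(x_0)}|Df_{Q_n}^{-1}|^2 .
$$
Fatou's lemma yields $s^2\log(a_2/a_1)\le4\pi|S|$. This is false if $a_1$ is chosen small enough.

*Step 3: $\lambda_n\to0$.* Otherwise, $\lambda_n\ge\lambda>0$ along a subsequence. Take $r$ from Lemma 3.2 for an ellipse $B$, scaled so that $\|r\|_{L^\infty}\le\lambda$. By (5.4) and Theorem 4.5(c),
$$
\operatorname{Per}(\Omega_{Q_n})^2\le C_3\,|\Omega_{Q_n}|
$$
for large $n$, with $C_3$ independent of $B$. In particular, the perimeters are bounded.

By (a) and Step 2, a subsequence satisfies $\Omega_{Q_n}\to B$. Then $\Omega_{Q_n}\setminus B$ lies in an $o(1)$-neighborhood of the closed curve $\partial\Omega_{Q_n}$. This curve has bounded length, so $\limsup|\Omega_{Q_n}|\le|B|$. By (S1), $\liminf\operatorname{Per}(\Omega_{Q_n})\ge2\operatorname{diam}B$. Hence $4(\operatorname{diam}B)^2\le C_3|B|$, which is false for a sufficiently thin ellipse. ∎

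**Remark 5.5.** The proof of (c) ⇒ (b) applies unchanged if $\int y\,dx$ is replaced by any functional of the state that is continuous on $H^1_0(D)$ and bounded on bounded sets. This includes tracking-type and compliance objectives.

## 6 Conclusions and Outlook

The mean quality term of [12] is scale invariant on each cell, yet it bounds all cell sizes once its excess is $o(\log n)$. This yields a convergent discretization in the window $N/\log N\ll\alpha_1\ll N$. Below the window, the optimizer can afford large, well-shaped cells and exploit their discretization error. Above it, the penalty biases the shape. For meshes with holes, any weight strong enough to exclude large cells restricts the conformal type of the limit, and no choice of $\alpha_1$ works for all data.

Our results concern global minimizers, exact integration and negligible auxiliary weights. They do not describe the iterates of a descent method. It would be interesting to know whether stationary points obey the same scaling, and which additional size-dependent term is best suited to meshes with holes and to three dimensions.

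## Appendix A Proofs of Propositions 4.2 and 5.1

We begin with three observations.

**Injectivity.** Let $f$ be the nodal interpolant of a conformal embedding $F$. Suppose that $f$ preserves the orientation of each triangle and that
$$
|(f-F)(x)-(f-F)(x')|\le\tfrac12|F(x)-F(x')|\qquad\text{for }x,x'\in\partial S.\tag{A.1}
$$
Then $(1-s)F+sf$ is injective on $\partial S$ for all $s\in[0,1]$. Thus $f(\partial S)$ consists of disjoint simple polygons, nested and oriented like the curves of $F(\partial S)$. A non-degenerate, orientation-preserving simplicial map that takes the boundary of a mesh bijectively onto the boundary of a polygonal domain is a bijection onto that domain [15, Theorem 1]. Hence $f$ defines an element of $\mathcal M_n$.

**A single triangle.** Let $T$ have vertices $z_i=z_T+\zeta_i$, numbered counterclockwise modulo three. Suppose that, on $T$,
$$
|F''/F'|\le\sigma^{-1},\qquad |F'''/F'|\le\sigma^{-2},\tag{A.2}
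$$
where $h/\sigma$ is below a small absolute constant. Put $q=(F''/F')(z_T)$. Since $\sum_i\zeta_i=0$, Taylor expansion gives
$$
F(z_{i+1})-F(z_i)=F'(z_T)(z_{i+1}-z_i)\big(1-\tfrac12q\zeta_{i+2}+O(h^2/\sigma^2)\big).
$$
The image triangle is therefore positively oriented, with edge lengths $\asymp h|F'(z_T)|$. Taking arguments and using $\zeta_{i+2}-\zeta_{i+1}=-\mathrm i\sqrt3\,\zeta_i$, we find
$$
t_{T,i}=\tfrac12\operatorname{Im}\big(q(\zeta_{i+2}-\zeta_{i+1})\big)+O(h^2/\sigma^2)=-\tfrac{\sqrt3}2\operatorname{Re}(q\zeta_i)+O(h^2/\sigma^2).\tag{A.3}
$$
Since $|\zeta_i|=h/\sqrt3$, we have $\sum_i(\operatorname{Re}q\zeta_i)^2=|q|^2h^2/2$. Now (4.1) gives
$$
K_T-1=\tfrac16|q|^2h^2+O(h^3/\sigma^3).\tag{A.4}
$$

**The model map at a cone point.** Let $0<\beta\le2$ and $\beta\ne1$. We claim that $\xi\mapsto\xi^\beta$ sends the vertices of each unit lattice triangle in the sector $0\le\arg\xi\le\pi/3$ to a positively oriented triple.

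For the triangle at the apex, the image angle there is $\beta\pi/3\in(0,\pi)$. For any other triangle, consider two of its edges. The difference quotients of $\xi^\beta$ along them are averages of $\beta\xi^{\beta-1}$. They are thus non-zero and lie in a closed sector of opening $|\beta-1|\pi/3\le\pi/3$. At least one of the two edges does not lie on a boundary ray, and its quotient lies in the open sector. The two arguments therefore differ by less than $\pi/3$. Hence the oriented image angle lies in $(0,2\pi/3)$, which proves the claim.

### Proof of Proposition 4.2

Near a cone point $v$, write $\beta=\beta_v$ and $F=H(z^\beta)$, where $H$ is holomorphic and $H'(0)\ne0$. Then
$$
|F'|\asymp|z|^{\beta-1},\qquad \frac{F''}{F'}=\frac{\beta-1}z+O(|z|^{\beta-1}),\qquad \frac{F'''}{F'}=O(|z|^{-2}).\tag{A.5}
$$
Fix a large constant $M$. For triangles with $\rho_T\ge Mh$, condition (A.2) holds with $\sigma=c\rho_T$. They are positively oriented and satisfy (b). They satisfy (c) by (A.3), because $u(z_i)-u(z_T)=\operatorname{Re}(q\zeta_i)+O(h^2/\rho_T^2)$.

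There are boundedly many other triangles. Since
$$
\frac{F(h\xi)-F(v)}{H'(0)\,h^\beta}\to\xi^\beta\qquad\text{as }h\to0,
$$
their rescaled images converge to the positively oriented model triangles. This proves (b). Statement (c) is trivial for them, as both sides are bounded.

On $\partial S$, the map $F$ is bi-Lipschitz, and $f-F$ has Lipschitz constant $O(h)$. Thus (A.1) holds for large $n$, and $Q_n^F\in\mathcal M_n$. Since $f\to F$ uniformly, $f(S)$ lies in an $o(1)$-neighborhood of $F(S)$. By the stability of winding numbers, $f(\operatorname{int}S)$ eventually contains each compact subset of $F(\operatorname{int}S)$. As $F(S)$ is bounded by disjoint Jordan curves, the domains converge. Their areas are bounded below, and (A.1) gives the separation. This proves (a).

Finally, $|T|=\sqrt3h^2/4$. Summing (A.4) and using (2.3) and (A.5), we obtain
$$
E(Q_n^F)=\frac2{3\sqrt3}\sum_{\rho_T\ge Mh}\int_T\Big|\frac{F''}{F'}\Big|^2+O(1)=\frac2{3\sqrt3}\sum_v(\beta_v-1)^2\,\frac{\pi d_v}3\,\log n+O(1).
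$$
By (2.1), this is (d). ∎

### Proof of Proposition 5.1

We magnify an $O(h)$-neighborhood of a boundary point to unit size.

*The map.* Choose $p\in\Gamma_0$ which is not a vertex of $\mathcal T_1$. The curve $\Phi(\Gamma_0)$ is analytic near $\Phi(p)$, so some closed exterior disc touches $\Phi(S)$ only at that point. Compose $\Phi$ with a Möbius map that takes this disc to the left half-plane and $\Phi(p)$ to zero. We obtain a conformal embedding $\Psi$ with $\Psi(p)=0$ and $\operatorname{Re}\Psi>0$ on $S\setminus\{p\}$.

Let $\delta=Mh$, where $M\ge1$ is fixed below and $n\ge M$. Until $M$ is fixed, constants do not depend on it. On the half-plane $\operatorname{Re}w>-\delta$, define
$$
A(w)=\zeta-\frac{\sqrt\delta}\zeta,\qquad \zeta=(w+\delta)^{1/2},\quad|\arg\zeta|<\frac\pi4 .
$$
For two points $w\neq w'$ we have
$$
\frac{A(w)-A(w')}{w-w'}=\frac{1+\sqrt\delta/(\zeta\zeta')}{\zeta+\zeta'},\qquad \operatorname{Re}\frac1{\zeta\zeta'}>0 .
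$$
Hence $A$ is injective, and $F_n=A\circ\Psi$ is a conformal embedding. It satisfies
$$
|F_n|\le C\ \text{ on }S,\qquad |F_n(x)-F_n(x')|\ge c\operatorname{dist}(x,x')\ \text{ for }x,x'\in\partial S.\tag{A.6}
$$
Let $f$ be its nodal interpolant.

*Orientation and energy.* We compute
$$
A'(w)=\frac{w+\delta+\sqrt\delta}{2\zeta^3},\qquad \frac{A''}{A'}(w)=\frac1{w+\delta+\sqrt\delta}-\frac3{2(w+\delta)}.\tag{A.7}
$$
Also, $|\Psi(x)+\delta|\ge c(\operatorname{dist}(x,p)+\delta)$. Outside fixed small discs around the cone points, $F_n$ therefore satisfies (A.2) with $\sigma=c(\operatorname{dist}(z_T,p)+\delta)$. In particular, $h/\sigma\le C/M$ there.

On those discs, $F_n$ converges to $\sqrt\Psi$, uniformly with all derivatives in the charts $z^{\beta_v}$. The local arguments from the proof of Proposition 4.2 thus apply uniformly in $n$.

For large $M$, and then large $n$, all triangles are positively oriented with angles bounded below, and
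$$
K_T-1\le C\frac{h^2}{\rho_T^2}+C\frac{h^2}{(\operatorname{dist}(z_T,p)+h)^2}.
$$
The sum of these terms is at most $C\log n$.

*Injectivity.* The error $f-F_n$ vanishes at the vertices. On the triangles within distance $h$ of a point $x\in\partial S$, its gradient is at most $Ch\sup|F_n''|\le C|F_n'(x)|/M$. Consequently, for $x,x'\in\partial S$,
$$
|(f-F_n)(x)-(f-F_n)(x')|\le\frac CM\min\{\operatorname{dist}(x,x'),h\}\big(|F_n'(x)|+|F_n'(x')|\big).
$$

Put $w=\Psi(x)$, $w'=\Psi(x')$ and $R=\min\{|w-w'|,\delta\}$. The map $A$ is injective on $B_R(w)$. By Koebe's one-quarter theorem [17, Chapter 1], $A(B_R(w))$ contains the disc of radius $R|A'(w)|/4$ around $A(w)$. It does not contain $A(w')$. Therefore
$$
|F_n(x)-F_n(x')|\ge c\min\{\operatorname{dist}(x,x'),h\}\,|F_n'(x)| .
$$
The same holds with $x$ and $x'$ exchanged. We now fix $M$ so large that (A.1) follows. Then $f$ defines a mesh in $\mathcal M_n$.

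*Large cells.* For large $n$, there is an interior vertex of valence six within distance $2h$ of $p$. On its triangles we have $|\Psi|\le Ch$, so (A.7) gives $|F_n'|\ge c/h$. Their images thus have edge lengths at least $c$. In particular, the area of the mesh is bounded below. Together with (A.1) and (A.6), this shows that the meshes are uniformly bounded and uniformly separated. A fixed similarity maps them into $D$ and yields $\widetilde Q_n$. ∎
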